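\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\algo}{\texttt{STEERING}}
\newcommand{\E}{\mathbb E}
\newcommand{\KK}{\mathbb K}
\newcommand{\BR}{\mathfrak{BR}}
\newcommand{\cH}{\mathcal H}
\newcommand{\DSD}{\mathrm{DSD}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\TS}{\mu^{\mathrm{TS}}}

\title{A Short Regret Proof for\\ Stein Information Directed Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein information directed exploration selects policies by weighing regret against a kernelized Stein discrepancy. \citet{steering} introduced it as the algorithm \algo{} and stated a prior-free Bayesian regret bound of $\tilde{\mathcal O}(\sqrt{H^4S^3A^2K})$. We prove this bound in about a page, with an explicit constant, using a coupling, the Cauchy--Schwarz and Jensen inequalities, and one multinomial count. The statement itself needs a correction. The original argument uses a bounded Stein kernel, a comparison with total variation, and an exact posterior, but the theorem lists none of them. We prove the bound under these conditions, and we show by counterexamples that the unqualified statement is false. For the posterior sampling policy, on which the original calculations are performed, our proof needs no condition on the prior or the kernel.
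\end{abstract}

\section{Introduction}

A reinforcement learning agent has to decide how much reward to give up in order to learn. Information-directed sampling (IDS) decides by minimizing squared regret per unit of information \citep{russo2018}. \citet{steering} measure information by a Stein discrepancy between a sampled model and the true one. Their main result, Theorem~4.4, asserts that the resulting algorithm \algo{} has Bayesian regret $\tilde{\mathcal O}(\sqrt{H^4S^3A^2K})$ over $K$ episodes of length $H$, with $S$ states and $A$ actions.

Two things make this result hard to verify. (1) Its central estimate comes from a long recursion for greedily selected Stein points, which relies in turn on results about thinning Markov chain samples. (2) Several steps use properties that the statement does not assume. This suggests a question:

\medskip
\emph{What does the regret bound really require, and how directly can it be proved?}
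\medskip

We show that the Stein discrepancy matters only through a two-sided comparison with squared total variation. After that comparison, everything follows from the fact that the true and sampled models are independent draws from one posterior. We do not prove the theorem without qualification, because in that form it is false. Appendix~\ref{app:related} describes earlier work and the origin of each ingredient.

\medskip\noindent\textbf{Contributions:}
\begin{list}{$\rhd$}{\topsep=2pt \leftmargin=0.25in \itemsep=0pt}
\item We give an elementary, self-contained proof of the bound at its stated rate, under the conditions used in the original argument (Theorem~\ref{thm:main}). The prior may be arbitrarily correlated. The whole proof is inequality \eqref{eq:sandwich} together with Appendices~\ref{app:generic} and~\ref{app:total}.
\item We verify the conditions, with explicit constants, for the kernel used by \algo{} (Proposition~\ref{prop:hamming}).
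\item We give three counterexamples to the unqualified statement, all with a bounded Stein kernel (Proposition~\ref{prop:counter}).
\end{list}

\section{Problem Formulation}

A time-homogeneous tabular MDP $M$ assigns to each state-action pair $x$ a next-state law $P^M_x$ and a reward law with mean $\bar r^M(x)$. The reward and the next state are drawn independently, and rewards are scaled to $[0,1]$. The true model $M^*$ is drawn from a known prior. A policy $\pi$ maps a state and a step $h\le H$ to an action. A \emph{randomized policy} $\mu$ is a distribution over policies, sampled once per episode. This includes all stochastic Markov policies.

Let $\cH_k$ be everything observed before the first action of episode $k$, including its initial state $s^k_1$, and let $\E_k=\E[\,\cdot\mid\cH_k]$. The agent computes $\mu_k$ from $\cH_k$ and plays $\pi_k\sim\mu_k$. We write $M_k$ for a fresh posterior sample. Given $\cH_k$, the variables $M^*$, $M_k$ and $\pi_k$ are independent, and the first two have the same law.

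\medskip\noindent\textbf{Value Function and Bayesian Regret.}
For an episode of $\pi$ in $M$ started at $s^k_1$, let $V^M_\pi$ be the expected total reward and $n^M_\pi(x)\in[0,H]$ the expected number of visits to $x$. A subscript $\mu$ denotes an average over $\pi\sim\mu$. Fix an optimal policy $\pi(M)$ for each $M$, and put
\[
\Delta_k(\mu)=\E_k\big[V^{M^*}_{\pi(M^*)}-V^{M^*}_\mu\big],
\qquad
\BR_K=\E\sum_{k=1}^K\Delta_k(\mu_k).
\]
\emph{Posterior sampling} takes $\mu_k=\TS_k$, the law of $\pi(M_k)$ given $\cH_k$.

\medskip\noindent\textbf{Stein Information Directed Sampling.}
Order the states cyclically, as $\mathbb Z_S$, and let $l$ be a positive definite kernel on them. \citet{steering} choose the exponential Hamming kernel, which equals $1$ on the diagonal and $e^{-1}$ off it. For distributions $p$ and $q$ with $q>0$, their Stein operator and discrepancy at a single pair $x$ reduce to
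\begin{equation}\label{eq:dsd}
\xi_q(s)=l(s-1,\cdot)-\frac{q(s+1)}{q(s)}\,l(s,\cdot),
\qquad
\DSD(q,p)=\Big\|\sum_s p(s)\,\xi_q(s)\Big\|^2 .
\end{equation}
The norm is that of the reproducing kernel Hilbert space of $l$. The Stein information gain and Stein information ratio are
\begin{equation}\label{eq:ratio}
\KK_k(\mu)=\E_k\sum_x n^{M^*}_\mu(x)\,\DSD\big(P^{M_k}_x,P^{M^*}_x\big),
\qquad
\Gamma_k(\mu)=\frac{\Delta_k(\mu)^2}{\KK_k(\mu)},
\end{equation}
with $0/0=0$ and $t/0=\infty$ for $t>0$.

\subsection{Limitations of the Original Statement}

Section and appendix references in this subsection are to \citet{steering}.

\medskip\noindent\textbf{(L1) Properties of the Discrepancy:}
Their Appendix~E assumes that the diagonal $\|\xi_q(s)\|^2$ of the Stein kernel is at most a constant $B^2$. Their Appendix~F bounds squared total variation by the discrepancy. The second property does not follow from the first.

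\medskip\noindent\textbf{(L2) Rewards:}
The value decomposition in their Appendix~F has no reward term, so it treats the mean rewards as known.

\medskip\noindent\textbf{(L3) Discarded Data:}
Their Section~3.1 conditions the posterior on the history. Their algorithm, as detailed in Appendix~E, keeps only one transition from each batch of $Z$, and $Z$ is left free. The two descriptions agree when $Z=1$.

\section{Proposed Approach and Algorithm}

We replace the discrepancy by total variation at the outset, and handle rewards and transitions together.

\subsection{Total Variation Gain}

After each step, toss a coin that shows $1$ with probability equal to the reward just received, and $0$ otherwise. Call the next state together with this coin the \emph{outcome} of the step. At a pair $x$, the outcome has law
\[
p^M_x=P^M_x\otimes\mathrm{Bernoulli}\big(\bar r^M(x)\big)
\]
on a set of $2S$ points. We add the coins to the history, which leaves the posterior unchanged. (If the mean rewards are known, the coin can have bias $\bar r(x)$ instead. Then only the means need to be bounded.) With $\TV(p,q)=\frac12\|p-q\|_1$, define
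\[
\varepsilon_k(x)=\TV\big(p^{M_k}_x,p^{M^*}_x\big),
\qquad
G_k(\mu)=\E_k\sum_x n^{M^*}_\mu(x)\,\varepsilon_k(x)^2 .
\]

\subsection{Comparison with the Stein Discrepancy}

\begin{assumption}\label{ass}
The prior is carried by a set of models such that, for all $M,M'$ in the set and all $x$ and $s$:
\begin{itemize}
\item[(A1)] $P^M_x>0$ and $\|\xi_{P^M_x}(s)\|\le B$;
\item[(A2)] $\TV(p^{M'}_x,p^M_x)^2\le\alpha\,\DSD(P^{M'}_x,P^M_x)$.
\end{itemize}
\end{assumption}

With known mean rewards, $\TV(p^{M'}_x,p^M_x)=\TV(P^{M'}_x,P^M_x)$. So the properties used in (L1) and (L2) give Assumption~\ref{ass} with constant $\alpha$ and $B$.

Shifting the summation index gives Stein's identity $\sum_s q(s)\xi_q(s)=0$. Under (A1), therefore,
\[
\DSD(q,p)=\Big\|\sum_s\big(p(s)-q(s)\big)\xi_q(s)\Big\|^2\le4B^2\,\TV(p,q)^2 .
\]
Taking marginals cannot increase total variation, so together with (A2) we get
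\begin{equation}\label{eq:sandwich}
G_k(\mu)/\alpha\;\le\;\KK_k(\mu)\;\le\;4B^2\,G_k(\mu).
\end{equation}
The regret analysis uses no other fact about the discrepancy. The next statement only serves to indicate the size of the constants.

\begin{proposition}\label{prop:hamming}
Let $l$ be the exponential Hamming kernel, and let the mean rewards be known.
\begin{itemize}
\item[(1)] If all transition probabilities are at least $c>0$, then Assumption~\ref{ass} holds with $B=2/c$ and $\alpha=S/c^2$.
\item[(2)] Condition \textup{(A1)} implies \textup{(A2)} with $\alpha=S^3(B+1)^{2S}$.
\item[(3)] If \textup{(A1)} holds and $P^M_x$, $P^{M'}_x$ always differ in at most $j<S$ entries, then \textup{(A2)} holds with $\alpha=j^4(B+1)^{2j}$.
\end{itemize}
\end{proposition}

See Appendix~\ref{app:hamming} for the proof.

\subsection{\algo: The Algorithm Analyzed}

In episode $k$, \algo{} chooses a randomized policy $\mu_k$ minimizing $\Gamma_k$, plays $\pi_k\sim\mu_k$, and conditions the posterior on the episode. This is Algorithm~1 of \citet{steering} with $Z=1$.

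\section{Regret Analysis}

We first bound the regret by the accumulated total variation gain. We then bound that gain for an arbitrary agent, and combine the two.

\begin{theorem}[Total Variation Regret]\label{thm:generic}
Posterior sampling, under any prior, satisfies
\[
\BR_K\le\sqrt{C\,H^3SA\,K\sum_{k=1}^K\E\,G_k(\mu_k)}
\]
with $C=1$. Under Assumption~\ref{ass}, \algo{} satisfies the same bound with $C=4\alpha B^2$.
\end{theorem}

Appendix~\ref{app:generic} contains the proof. The next lemma replaces the Stein point recursion.

\begin{lemma}[Total Gain]\label{lem:total}
For every prior and every agent,
\[
\sum_{k=1}^K\E\,G_k(\mu_k)\le4HS^2A\log(1+KH).
\]
\end{lemma}

Appendix~\ref{app:total} contains the proof. Substituting Lemma~\ref{lem:total} into Theorem~\ref{thm:generic} proves the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for all $S$, $A$, $H$ and $K$, \algo{} satisfies
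\[
\BR_K\le4B\sqrt{\alpha\,H^4S^3A^2K\log(1+KH)} .
\]
Under any prior, posterior sampling satisfies $\BR_K\le2\sqrt{H^4S^3A^2K\log(1+KH)}$.
\end{theorem}

\noindent\textbf{Remark 1 (Source of the Simplification):}
The original argument seeks a convergence rate for the discrepancy in each episode, and introduces point selection to obtain one. Only the sum over episodes is needed. A likelihood ratio controls that sum, whichever policies are played. Hence the proof needs no point selection, recursion, concentration inequality or covering argument.

\medskip\noindent\textbf{Remark 2 (Removing the Assumption):}
If $\KK_k$ is replaced by $G_k$ in the ratio \eqref{eq:ratio}, the proof of Theorem~\ref{thm:generic} gives $C=1$. That variant attains the rate under every prior.

\medskip\noindent\textbf{Regularized \algo.}
The first bound of Theorem~\ref{thm:main} also holds if $\mu_k$ minimizes $\Delta_k-\lambda\KK_k$ for a suitable $\lambda$. Put $\Gamma=\alpha H^3SA$ and $T=16B^2HS^2A\log(1+KH)$. Appendix~\ref{app:generic} shows that $\Delta_k(\TS_k)^2\le\Gamma\,\KK_k(\TS_k)$, so the minimum is at most $\Gamma/(4\lambda)$. Then \eqref{eq:sandwich} and Lemma~\ref{lem:total} give $\BR_K\le K\Gamma/(4\lambda)+\lambda T$. For $\lambda=\sqrt{K\Gamma/(4T)}$ this equals $\sqrt{K\Gamma T}$.

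\section{Counterexamples}

Each of (L1)--(L3) leads to a failure of the unqualified statement.

\begin{proposition}\label{prop:counter}
Let $l$ be the exponential Hamming kernel and let $A=2$.
\begin{itemize}
\item[(1)] For every even $S\ge18$ there is a prior with $H=2$ and known rewards, satisfying \textup{(A1)} with $B=4$, for which \algo{} has $\BR_K=K/8$ at $K=2^{S/2-9}$.
\item[(2)] There is a prior with $S=18$, $H=2$, unknown rewards and all transition probabilities at least $2^{-10}$, for which \algo{} has $\BR_K=K/4$ for every $K$.
\item[(3)] There is a prior with $S=3$ and known rewards, satisfying Assumption~\ref{ass} with absolute constants, for which batch size $Z=H$ gives $\BR_K\ge KH/36$ whenever $K\le\frac1{36}(\frac{36}{35})^{\lfloor H/2\rfloor}$. This holds for both \algo{} and posterior sampling, with suitable tie-breaking.
\end{itemize}
\end{proposition}

The constructions are in Appendix~\ref{app:counter}. In each, the regret stays linear for at least exponentially many episodes, which contradicts $\tilde{\mathcal O}(\sqrt{H^4S^3A^2K})$. Parts (1) and (2) show that (A2) is needed for transitions and for rewards. Part (1) also shows that exponential dependence on $S$ is unavoidable in Proposition~\ref{prop:hamming}(2). Part (3) shows that the bound cannot hold for all batch sizes.

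\section{Conclusions}

Once the Stein discrepancy is comparable to squared total variation, the regret bound for \algo{} follows from two short estimates on a pair of posterior draws. Without that comparison, or when observations are discarded, the bound can fail. We make no claim about batch sizes $1<Z<H$, or about the improved rate in Corollary~4.5 of \citet{steering}.

\appendix
\part*{Appendix}

\section{Detailed Context of Related Works}\label{app:related}

\textbf{Stein Methods.}
The only earlier argument for the \algo{} bound that we know of is that of \citet{steering}. It builds on the point selection methods of \citet{chen2019} and \citet{hawkins2022}. The operator in \eqref{eq:dsd} is due to \citet{yang2018}. Our first counterexample exploits the insensitivity of score-based discrepancies to the weights of separated components. This was described by \citet{wenliang2020}, and by \citet{matsubara2022} for discrete data.

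\medskip\noindent\textbf{Information Directed Sampling.}
Bounding a minimized ratio by its value at posterior sampling is the method of \citet{russo2018}. The closest result to ours is that of \citet{hao2022}. They obtain the same rate for mutual-information IDS in time-inhomogeneous MDPs, with priors independent across steps. Their proof passes through the posterior mean MDP and a covering argument. The Cauchy--Schwarz step on occupancy measures comes from \citet[Section~5.2.1]{foster2021}, where it follows a change of measure to a reference MDP. Versions of it appear in \citet{hao2022} and \citet{steering}. We apply it conditionally on the true model, which avoids the mean MDP, the change of measure and the independence assumption.

\medskip\noindent\textbf{Hellinger Distance and Prediction.}
Controlling the Hellinger distance between trajectory laws by logarithmic loss is also an idea we take from \citet{foster2021}. Comparisons between one-step and trajectory distances appear there and in \citet{chen2022}. Appendix~\ref{app:total} condenses these ideas into one chain of inequalities for two posterior draws. It uses Le Cam's inequality and the classical bound for Laplace's rule \citep[see][]{cover2006}, and proves both along the way.

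\medskip\noindent\textbf{Posterior Sampling.}
Exchanging the true and sampled optimal values follows \citet{osband2013}. The coupling bound is the simulation lemma of \citet{kearns2002}, and the reward coins are from \citet{agrawal2012}. Our rate for posterior sampling is not new. \citet{osband2013} obtain $\tilde{\mathcal O}(\sqrt{H^3S^2AK})$, and \citet{goo2026} obtain a leading term $\tilde{\mathcal O}(\sqrt{H^3SAK})$, under arbitrary priors. Both use confidence sets, and their theorems concern posterior sampling rather than a ratio-minimizing policy.

\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

\begin{proof}
Run a policy $\pi$ in $M^*$ and in $M_k$, coupling the outcomes maximally for as long as they agree. The two runs separate with probability at most $\sum_x n^{M^*}_\pi(x)\varepsilon_k(x)$. In each run, the value is the expected sum of the coins, and this sum lies in $[0,H]$. Hence $V^{M_k}_\pi-V^{M^*}_\pi\le H\sum_x n^{M^*}_\pi(x)\varepsilon_k(x)$.

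Take $\pi=\pi(M_k)$. Since $M^*$ and $M_k$ are i.i.d.\ given $\cH_k$,
\[
\Delta_k(\TS_k)=\E_k\big[V^{M_k}_\pi-V^{M^*}_\pi\big]\le H\sum_x\E_k\big[n^{M^*}_\pi(x)\,\varepsilon_k(x)\big].
\]
Condition on $M^*$. By Cauchy--Schwarz and $n^2\le Hn$,
\[
\E_k\big[n^{M^*}_\pi(x)\,\varepsilon_k(x)\mid M^*\big]
\le\sqrt{H\,n^{M^*}_{\TS_k}(x)\;\E_k\big[\varepsilon_k(x)^2\mid M^*\big]} .
\]
Average over $M^*$ and sum over the $SA$ pairs, using Cauchy--Schwarz again. This gives
\[
\Delta_k(\TS_k)^2\le H^3SA\;G_k(\TS_k).
\]
For \algo, the left half of \eqref{eq:sandwich} now gives $\Gamma_k(\mu_k)\le\Gamma_k(\TS_k)\le\alpha H^3SA$. The right half then gives $\Delta_k(\mu_k)^2\le4\alpha B^2H^3SA\,G_k(\mu_k)$.

So $\Delta_k(\mu_k)^2\le CH^3SA\,G_k(\mu_k)$ for both agents. The theorem follows because $\BR_K^2\le K\sum_k\E[\Delta_k(\mu_k)^2]$.
\end{proof}

\section{Proof of Lemma~\ref{lem:total}}\label{app:total}

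\begin{proof}
Fix $k$, and write $\E'$ for expectation given $\cH_k$ and $\pi_k$. The outcomes $\tau=(y_1,\dots,y_H)$ of the episode determine the visited pairs, with $x_h$ depending only on $y_{<h}$. Let $Q$ and $Q'$ be the laws of $\tau$ in $M^*$ and $M_k$. Let $\widehat Q$ be its law under Laplace's rule, in which outcome $y$ follows pair $x$ with probability
\[
\frac{N(x,y)+1}{N(x)+2S}.
\]
Here $N$ counts occurrences over all earlier steps, those of the current episode included. The law $\widehat Q$ is determined by $\cH_k$ and $\pi_k$. Put $\ell_k=\log\big(Q(\tau)/\widehat Q(\tau)\big)$, evaluated at the observed episode.

\medskip\noindent\textbf{One episode.}
Let $\beta(x)=\sum_y\sqrt{p^{M^*}_x(y)\,p^{M_k}_x(y)}\le1$. Factoring $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and applying Cauchy--Schwarz gives $4\varepsilon_k^2\le(2-2\beta)(2+2\beta)$, that is, $\beta^2\le1-\varepsilon_k^2$. For any $h$, summing out $y_H,\dots,y_h$ in turn gives
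\[
\big\langle\sqrt Q,\sqrt{Q'}\big\rangle
\le\sum_{y_{<h}}\sqrt{Q(y_{<h})\,Q'(y_{<h})}\;\beta(x_h)
\le\Big(\sum_{y_{<h}}Q(y_{<h})\big(1-\varepsilon_k(x_h)^2\big)\Big)^{1/2}.
\]
Under $\E'$, the vectors $\sqrt Q$ and $\sqrt{Q'}$ are i.i.d., and $\widehat Q^{1/2}$ is a fixed unit vector. By Jensen's inequality and Cauchy--Schwarz,
\begin{align*}
1-\E'\big[\varepsilon_k(x_h)^2\big]
&\ge\big(\E'\langle\sqrt Q,\sqrt{Q'}\rangle\big)^2
=\big\|\E'\sqrt Q\big\|_2^4
\ge\big\langle\E'\sqrt Q,\widehat Q^{1/2}\big\rangle^4\\
&=\big(\E'e^{-\ell_k/2}\big)^4
\ge e^{-2\E'\ell_k}
\ge1-2\,\E'\ell_k .
\end{align*}
Summing over $h$ and averaging yields $\E\,G_k(\mu_k)\le2H\,\E\,\ell_k$.

\medskip\noindent\textbf{All episodes.}
The likelihood ratio $\exp\sum_k\ell_k$ is a product of one factor for each pair $x$. Suppose that $x$ is visited $n\le KH$ times, with outcome counts $(n_y)$, and let $m=n!/\prod_y n_y!$. The numerator of its factor is $\prod_y p^{M^*}_x(y)^{n_y}$, which is at most $1/m$ by the multinomial theorem. The denominator is
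\[
\frac{\prod_y n_y!}{2S(2S+1)\cdots(2S+n-1)}
=\frac1{m\binom{n+2S-1}{2S-1}}
\ge\frac1{m\,(n+1)^{2S}} .
\]
Hence $\sum_k\ell_k\le2S^2A\log(1+KH)$ on every path, which proves the lemma.
\end{proof}

\section{Proof of Proposition~\ref{prop:hamming}}\label{app:hamming}

\begin{proof}
Put $f=p/q$. Shifting an index in \eqref{eq:dsd} gives $\sum_s p(s)\xi_q(s)=\sum_s v(s)\,l(s,\cdot)$, with $v$ as below. The Gram matrix of $l$ is $(1-e^{-1})I+e^{-1}\mathbf 1\mathbf 1^\top$, so
\begin{equation}\label{eq:v}
v(s)=q(s+1)\big(f(s+1)-f(s)\big),
\qquad
\tfrac12\|v\|_2^2\le\DSD(q,p)\le\|v\|_1^2 .
\end{equation}
Also, each $l(s,\cdot)$ is a unit vector, so $\|\xi_q(s)\|$ differs from $q(s+1)/q(s)$ by at most $1$.

\medskip\noindent\textbf{Proof of statement (1):}
The last observation gives $\|\xi_q(s)\|\le2/c$. Since $f$ has mean $1$ under $q$, we have $|f-1|\le\max f-\min f\le\|v\|_1/c$. Thus
\[
2\,\TV(p,q)=\sum_s q(s)\,|f(s)-1|\le\sqrt S\,\|v\|_2/c\le\sqrt{2S\,\DSD(q,p)}\,/c .
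\]

\noindent\textbf{Proof of statement (2):}
Condition (A1) gives $q(s+1)\le(B+1)q(s)$. Walking along the cycle from $s$ to a most likely state shows that $(B+1)^Sq(s)\ge1/S$. Apply (1) with $c=S^{-1}(B+1)^{-S}$.

\medskip\noindent\textbf{Proof of statement (3):}
The vector $w=p-q$ satisfies $w(s+1)=v(s)+w(s)q(s+1)/q(s)$. Each of its at most $j$ nonzero entries lies at most $j$ steps after a zero entry. Hence $\|w\|_1\le j^2(B+1)^j\|v\|_2$, and \eqref{eq:v} finishes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\begin{proof}
In all three examples, every episode starts in state $0$.

\medskip\noindent\textbf{Proof of statement (1):}
Let $S=2m$, $U=\{0,\dots,m-1\}$ and $\eta=2^{3-m}\le1/64$. The reward is the indicator that the current state lies in $U$. Define
\[
u(s)=\frac{2^{\,s\bmod m}}{2(2^m-1)},
\]
so that $u(U)=1/2$ and $u(m-1)>u(m-2)>1/8$. The prior draws two independent uniform signs $\theta$ and $\zeta$. From every state:
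\begin{itemize}
\item action $1$ has next-state law $p_\theta$, equal to $(1+\theta/2)u$ on $U$ and $(1-\theta/2)u$ off $U$;
\item action $0$ has next-state law $q_\zeta=u+\zeta\eta(\delta_{m-1}-\delta_{m-2})$.
\end{itemize}
In each of these laws, every entry is at most three times the preceding one. So (A1) holds with $B=4$.

We compare the two discrepancies using \eqref{eq:v}. For $(q,p)=(p_\theta,p_{-\theta})$, the function $f$ takes the values $3$ and $1/3$, and changes only on entering $0$ or $m$. Therefore
\[
\DSD(p_\theta,p_{-\theta})\le\big(\tfrac83\cdot2u(0)\big)^2\le9\cdot4^{-m}.
\]
For $(q,p)=(q_\zeta,q_{-\zeta})$, the values $f(m-1)$ and $f(m-2)$ lie on opposite sides of $1$. Therefore $|v(m-2)|\ge q(m-1)|f(m-1)-1|=2\eta$, and
\[
\DSD(q_\zeta,q_{-\zeta})\ge2\eta^2=128\cdot4^{-m}.
\]

One step changes the posterior odds of $\zeta$ by a factor of at most $(1+8\eta)/(1-8\eta)\le e^{32\eta}$. There are $2K$ steps and $64K\eta=1$, so each value of $\zeta$ keeps posterior probability at least $1/(1+e)>1/4$. Whatever $M^*$ is, the discrepancy averaged over $M_k$ is thus at least $32\cdot4^{-m}$ at action $0$ and at most $9\cdot4^{-m}$ at action $1$.

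Suppose that action $1$ has not been played before episode $k$, so that $\theta$ is still uniform. Every policy then has expected second reward $1/2$, while the optimal policy earns $\frac12(\frac34+\frac12)=\frac58$ on average. Hence $\Delta_k\equiv1/8$. A minimizer of $\Gamma_k$ must then maximize $\KK_k$, so it plays only action $0$. By induction, $\BR_K=K/8$.

\medskip\noindent\textbf{Proof of statement (2):}
Take $m=9$ above, and give action $1$ the known next-state law $u$. Let action $0$ pay $1/2$, and let action $1$ pay a Bernoulli reward of mean $1/2+\theta/4$. Until action $1$ is played, $\theta$ is uniform and independent of the states, so $\Delta_k\equiv2\cdot\frac18$. The discrepancy vanishes at action $1$. Its average over $M_k$ is positive at action $0$, because neither value of $\zeta$ is ever excluded. Again only action $0$ is played, and $\BR_K=K/4$.

\medskip\noindent\textbf{Proof of statement (3):}
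With $Z=H$, the agent keeps one triple $(s,a,s')$ from each episode. It keeps the one minimizing a score computed from the previously kept triples and the sampled model, and it forms its belief from the kept triples alone. We use nothing else about the score or the update. Ties in the score are broken by a fixed order on triples.

Take states $0,1,2$, actions $a=\pm1$, and a uniform sign $\theta$. The reward is the indicator of state $1$. From state $0$, action $a$ has next-state law $(\frac13,\frac13+\frac{a\theta}6,\frac13-\frac{a\theta}6)$. From the other states, the next state is uniform. Proposition~\ref{prop:hamming}(1) applies with $c=1/6$.

The probability of being in state $0$ is $1$ at the first step and $1/3$ afterwards, for every policy and both models. Changing the action at state $0$ swaps the two candidate laws. So under any belief the expected discrepancy there is the same for both actions, and $\KK_k$ does not depend on the policy. Playing the likelier sign at every step therefore minimizes $\Gamma_k$. Likewise, playing the sampled sign at every step is optimal in the sampled model. Break ties in favor of these constant policies. An episode with the wrong sign has regret $\frac13(1+\frac{H-2}3)\ge H/9$.

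Under a constant policy, nine triples are possible. Each occurs within any two consecutive steps with conditional probability at least $1/36$. So all nine occur in every one of the $K$ episodes, except with probability at most $9K(35/36)^{\lfloor H/2\rfloor}\le1/4$. When they do, the agent behaves exactly like a copy of itself that has the same internal randomness and is always offered all nine triples. That copy is independent of $\theta$, so it plays the wrong sign with probability $1/2$. The real agent thus plays the wrong sign with probability at least $1/4$ in each episode, and $\BR_K\ge KH/36$.
\end{proof}

\end{document}
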